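# A sharp threshold for stochastic block models with unknown label distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a two-community stochastic block model with vertex labels, the communities can always be detected if the two label distributions are known and are at total variation distance $\delta>0$. We determine what remains of this when the distributions are unknown. Consider two equal communities, $n$ vertices, constant average degree and a signal-to-noise ratio $\lambda<1$, below the Kesten–Stigum threshold. With $m$ equally frequent labels, no algorithm detects the communities if $\lambda(1+\delta^4n/m)<1$, and a polynomial-time algorithm detects them if $\lambda(1+\delta^4n/m)>1$. We find the exact threshold for every known vector of label frequencies. If the frequencies are unknown too, the critical number of labels near $\lambda=1$ drops from order $n/(1-\lambda)$ to order $n/\sqrt{1-\lambda}$, and we find its leading constant. Finally, when $m=o(n)$, the accuracy of belief propagation can be attained without knowing any parameter.

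## I. Introduction

The vertices of a network often carry a categorical attribute, such as a school, an employer or a postal code. Such an attribute may be strongly correlated with the communities. It may also take very many values, and one is rarely told which values go with which community. This correspondence must then be learned from the network. We ask how many values the attribute can take before that becomes impossible.

We work in the sparse stochastic block model. For two equal communities without labels, detection is possible exactly when the signal-to-noise ratio $\lambda$ exceeds the Kesten–Stigum threshold $1$ [2]–[4]. Labels with a known distribution remove this threshold. Mossel and Xu [5] studied belief propagation (BP) with noisy spins as labels, and Yu and Polyanskiy [6] proved that it is optimal there. Stegehuis and Massoulié [1] treated unequal communities and arbitrary label distributions $\mu,\nu$. They observed that detection is possible whenever $d_{TV}(\mu,\nu)>0$, computed the accuracy of local BP at large degree, and gave a condition for its optimality.

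The algorithm of [1] takes $\mu$ and $\nu$ as input. That paper shows how to estimate them above the Kesten–Stigum threshold at logarithmic degree, and asks for algorithms that do without the parameters. Newman and Clauset [7] learn the label distributions by expectation maximization and observe numerically that this can work below the threshold.

The closest sharp result for unknown side information concerns the contextual block model [8], [9], in which Gaussian covariates have an unknown mean direction. There the signals of the graph and of the covariates add, and the covariates alone may suffice. Categorical labels behave differently: without the graph, they are just a sample from a mixture of $\mu$ and $\nu$. To our knowledge, no threshold in the number of labels was known.

*Our contribution.*

- For equal communities and any known label frequencies, we find the exact distance $d_{TV}(\mu,\nu)$ needed for detection. The lower bound holds for all estimators, and the matching algorithm runs in polynomial time. Neither requires the degree to be large.
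- We show that not knowing the label frequencies has a further cost, which changes the exponent of the critical number of labels as $\lambda\to1$. We find this number to leading order as $\lambda\to0$ and as $\lambda\to1$.
- For communities of any proportions and any $\lambda>0$, the accuracy of the algorithm of [1] can be attained with no parameters if there are $o(n)$ labels. Our lower bound shows that $o(n)$ cannot be improved.

**Example 1.** Give half of the $m$ labels the sign $\tau_\ell=1$ and the other half the sign $\tau_\ell=-1$. Let
$$\mu(\ell)=\frac{1+\delta\tau_\ell}{m},\qquad \nu(\ell)=\frac{1-\delta\tau_\ell}{m}.$$
Take $\delta=1/2$ and $\lambda=0.8$. If $\tau$ is known, the labels alone classify three quarters of the vertices correctly, whatever $m$ is. If $\tau$ is unknown, the graph is needed. Theorem 1 shows that detection is then possible in polynomial time when $n/m>4$. When $n/m<4$, no algorithm works for all pairs with these frequencies and this distance.

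*Notation.* Limits are taken as $n\to\infty$ unless stated otherwise, and w.h.p. means with probability tending to one. We write $[m]=\{1,\dots,m\}$, and $\|\cdot\|_F$ is the Frobenius norm.

### A. Model

The spins $\sigma_i\in\{+1,-1\}$, $i\in[n]$, are independent with $\mathbb P(\sigma_i=+1)=p$. Let $X_i=x_{\sigma_i}$, where $x_+=\sqrt{(1-p)/p}$ and $x_-=-\sqrt{p/(1-p)}$. Given the spins, each pair $\{i,j\}$ is independently an edge of $G$ with probability
$$\frac dn(1+\theta X_iX_j).\tag{1}$$
This is the model of [1], with $\theta=1-b$ in their notation. We assume that $\theta\ne0$ and that the probabilities (1) are positive. Let $A$ be the adjacency matrix and let $\lambda=d\theta^2$.

Given the spins, the labels $L_i\in[m]$ are independent of each other and of $G$. They have law $\mu$ in community $+$ and law $\nu$ in community $-$. The *label frequencies* are $\pi=p\mu+(1-p)\nu$. The parameters $p,d,\theta$ are fixed, while $m,\mu,\nu$ may depend on $n$.

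The overlap of a possibly randomized estimator $T=T(G,L)\in\{\pm1\}^n$ is
$$\operatorname{ov}(T)=\frac{\left|\sum_iT_iX_i\right|}{2n\sqrt{p(1-p)}}.$$
Without the absolute value, its mean is the success probability $P_{succ}$ of [1]. The absolute value is needed because the names of the communities can no longer be identified.

A family $\mathcal C$ of pairs $(\mu,\nu)$, depending on $n$, is *unsolvable* if $\sup_T\inf_{\mathcal C}\mathbb E\operatorname{ov}(T)\to0$. It is *efficiently solvable* if $\liminf_n\inf_{\mathcal C}\mathbb E\operatorname{ov}(T)>0$ for some $T$ that uses a number of arithmetic operations polynomial in $n+m$. Here $T$ may depend on $\mathcal C,d,\theta$. We consider the families
$$\mathcal C(m,\delta)=\{(\mu,\nu)\text{ on }[m]:d_{TV}(\mu,\nu)\ge\delta\}$$
and $\mathcal C(\pi,\delta)$, which consists of the pairs in $\mathcal C(m,\delta)$ with label frequencies $\pi$.

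Except in Theorem 3 and Section IV, we assume $p=1/2$ and $0<\lambda<1$. Then $X_i=\sigma_i$ and $|\theta|<1$. We discard labels of frequency zero and write
$$\kappa_c=\frac{1-\lambda}{\lambda},\qquad k_\ell=n\pi_\ell,\qquad \beta_\ell=\frac{|\mu(\ell)-\nu(\ell)|}{\mu(\ell)+\nu(\ell)}.$$
Thus $d_{TV}(\mu,\nu)=\sum_\ell\pi_\ell\beta_\ell$. The *class* of $\ell$ is the set of vertices with label $\ell$, and $s_\ell$ is its size. For distinct $i,j$ in this class, $\mathbb E[\sigma_i\sigma_j\mid L]=\beta_\ell^2$.

### B. Blocks and paths

A *weighted partition* is a partition of $[n]$ into blocks $B$ with weights $w_B\in[0,1]$. Its matrix $\Gamma$ has $\Gamma_{ii}=1$, has $\Gamma_{ij}=w_B$ for distinct $i,j\in B$, and is zero elsewhere. It is positive semidefinite.

A *path* $\omega$ of length $r$ from $u$ to $v$ is a sequence
$$u=j_0,\ i_1,j_1,\ \dots,\ i_{r-1},j_{r-1},\ i_r=v.$$
Here $i_k$ and $j_k$ lie in the same block and may coincide, and the $r+1$ blocks visited are distinct. The edges of $\omega$ are the pairs $\{j_{k-1},i_k\}$, which need not belong to $G$. Its weight is $\Gamma(\omega)=\prod_{k=1}^{r-1}\Gamma_{i_kj_k}$.

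### C. A path-counting algorithm

Our algorithm is based on the sum over paths of length $r$
$$P_{uv}=\sum_{\omega:u\to v}\Gamma(\omega)\prod_{e\in\omega}\Big(A_e-\frac dn\Big).\tag{2}$$

**Algorithm 1.** The input is $G$, a weighted partition with blocks of size at most $K$, a length $r$ and a constant $c>0$.

1. With probability $1/2$, output independent signs with means $K^{-1}\sum_j\Gamma_{ij}^2$ and stop.
2. Choose $u$ uniformly. For every $v$, compute the estimate $\hat P_{uv}$ of (2) described in the proof of Lemma 6.
3. Rescale $(\hat P_{uv})_v$ to a vector $Y$ with $\|Y\|_2^2=n$, taking $Y=0$ if it vanishes. Replace the entries with $|Y_v|>2/c$ by zero. Output independent signs with means $cY_v/2$.

## II. Thresholds for unknown label distributions

Define
$$\delta^*(\pi)=\max\Big\{\sum_\ell\pi_\ell\beta_\ell:\ \beta\in[0,1]^m,\ \ \lambda\Big(1+n\sum_\ell\pi_\ell^2\beta_\ell^4\Big)\le1\Big\}.\tag{3}$$

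**Theorem 1.** *Let $p=1/2$, $0<\lambda<1$ and $\delta\in(0,1)$. Let $\pi=\pi^{(n)}$ be any sequence of label frequencies.*

1. *If $\delta<\liminf\delta^*(\pi)$, then $\mathcal C(\pi,\delta)$ is unsolvable.*
2. *If $\delta>\limsup\delta^*(\pi)$, then $\mathcal C(\pi,\delta)$ is efficiently solvable.*

*In particular, for uniform $\pi$ the threshold is at $m=\delta^4\lambda n/(1-\lambda)$.*

In the next theorem the estimator does not know $\pi$.

**Theorem 2.** *Let $p=1/2$, $0<\lambda<1$ and $\delta\in(0,1)$.*

1. *The family $\mathcal C(m,\delta)$ is efficiently solvable if $m\le\gamma n$ for a constant $\gamma<\delta$ with $(\delta-\gamma)^4>\kappa_c\gamma(1+\gamma)^2$. It is unsolvable if $m\ge\gamma n$ for a constant $\gamma$ with $\kappa_c\gamma>\delta^4$. As $\lambda\to0$, both boundaries are at $\gamma\sim\lambda\delta^4$.*
2. *Let*
$$\gamma^*=\delta^2\sqrt{\frac{\mathrm e}{(1-\delta)(1-\lambda)}}.$$
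*For every $\varepsilon\in(0,1)$ there is $\lambda_0(\delta,\varepsilon)<1$ such that the following holds for $\lambda_0<\lambda<1$. The family $\mathcal C(m,\delta)$ is efficiently solvable if $m\le(1-\varepsilon)\gamma^*n$, and unsolvable if $m\ge(1+\varepsilon)\gamma^*n$.*

For general $p$, consider the labeled Galton–Watson tree that is the local limit of the model [1], observed to depth $t$ without its spins. Let $\Delta_t$ be the total variation distance between its laws given the two values of the root spin. Asymptotically, $\Delta_t$ is the best success probability of a local algorithm of radius $t$ that knows all parameters. It is attained by the likelihood ratio test, which BP computes.

**Theorem 3.** *Let $p\in(0,1)$, $\lambda>0$, $\delta>0$ and $t$ be fixed, and let $m=o(n)$. There is a polynomial-time estimator $T$, with input $(G,L,m,t)$ only, such that $\mathbb E\operatorname{ov}(T)\ge\Delta_t-o(1)$ uniformly over $\mathcal C(m,\delta)$.*

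*a) The effective number of labels.* By Hölder's inequality,
$$\delta^*(\pi)^4\le\frac{\kappa_c}{n}\Big(\sum_\ell\pi_\ell^{2/3}\Big)^3\le\frac{\kappa_cm}{n}.$$
The first inequality is an equality when the optimizer $\beta_\ell\propto\pi_\ell^{-1/3}$ does not exceed one. Thus $(\sum_\ell\pi_\ell^{2/3})^3$ plays the role of $m$, and uniform frequencies are the hardest known frequencies. The same norm governs identity testing, up to constants, in the work of Valiant and Valiant [14].

*b) The form of the threshold.* The constraint in (3) is a Kesten–Stigum condition for walks that may jump inside a label class between two edges. Each vertex lies in only one class, so the labels multiply $\lambda$ and do not add to it. If all $\beta_\ell=1$, contracting the classes gives a degree-corrected block model, and the condition agrees with the threshold in [10]. Related conditions are known to be sufficient in models whose factors are sampled independently [11], [12].

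*c) The cost of unknown frequencies.* When $m/n$ is large, almost all usable information comes from classes of size two. If $\pi$ is unknown, uninformative labels of frequency $1/n$ create many such classes and hide the informative ones. This explains the change of exponent in Theorem 2. A similar masking effect occurs in closeness testing [15].

*d) How far the results of [1] extend.* By Theorem 3, the accuracy guarantees of [1] for local BP can be met without knowing the parameters when $m=o(n)$. Now take $m=\lceil\gamma n\rceil$ for any $\gamma>0$, with $p=1/2$, $\lambda<1$ and $\delta^4<\min(1,\kappa_c\gamma)$. BP with the true parameters has success probability at least $\delta-o(1)$. By Theorem 1, every estimator that does not know $\mu$ and $\nu$ has worst-case overlap $o(1)$.

## III. Proof of Theorems 1 and 2

The lower bounds give the labels random signs, as in Paninski's bound for uniformity testing [13]. They then use the reduction to a tree of [2] and an inequality from [16]. The upper bounds adapt the self-avoiding walk method of [3], [4], in the form given by Hopkins and Steurer [17], which uses color coding [18].

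We first show when a known partition with correlated spins does not help.

**Lemma 4.** *Fix $K,\eta>0$. Consider a deterministic weighted partition with*
$$\max_B|B|\le\log n,\qquad\sum_B|B|^2\le Kn,\qquad\lambda\|\Gamma\|_F^2/n\le1-\eta.$$
*Let $\tau_B$ be independent uniform signs. Given these, let the spins be independent with means $\tau_B\sqrt{w_B}$ for $i\in B$, and draw $G$ from (1). Then $\sup_T\mathbb E\operatorname{ov}(T)\to0$, uniformly over such partitions.*

*Proof.* Note that $\mathbb E\sigma_i\sigma_j=\Gamma_{ij}$. Let $u,v$ be independent uniform vertices. Then
$$\mathbb E\operatorname{ov}(T)^2=\mathbb E[T_uT_v\sigma_u\sigma_v]\le\mathbb E\big|\mathbb E[\sigma_u\sigma_v\mid G,u,v]\big|.\tag{4}$$
Fix $r\ge1$ and contract every block to a point. Let $W$ be the union of the blocks at distance less than $r$ from the block of $u$. Let $\mathcal E$ be the set of edges of $G$ that meet $W$, and let $\partial$ be the set of their endpoints outside $W$. Call $\mathcal E$ *good* if $|W|+|\mathcal E|\le\log n$ and $\mathcal E$ is a tree after contraction, with no loops or multiple edges.

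*The neighborhood is good w.h.p.* Given the spins, edges are independent and have probability at most $2d/n$. Count the paths of length $k$ in $G$ that start in the block of $u$, each with multiplicity equal to the size of its last block. The expected count is at most $K(2dK)^k$. For $k=0$ we take the count to be the size of the block of $u$. It follows that $\mathbb E|W\cup\partial|=O(1)$.

If $\mathcal E$ is not a tree after contraction, then some such path of length $k\le2r$ has a further edge from its last block to one of its blocks. This has probability at most
$$\sum_{k\le2r}K(2dK)^k\,\frac{2d}{n}(k+1)\log n=o(1).$$
Hence w.h.p. $\mathcal E$ is good and $v\notin W$.

*The spins given the neighborhood.* Fix $u$ and a good value of $\mathcal E$. This value occurs exactly when its pairs are edges and all other pairs meeting $W$ are not. As a function of $\sigma$, its probability is proportional to
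$$\prod_{\{i,j\}\in\mathcal E}(1+\theta\sigma_i\sigma_j)\cdot\exp\Big(-\frac{d\theta}{n}\sum_{i\in W}\sigma_i\sum_{j\in[n]}\sigma_j+o(1)\Big).\tag{5}$$
The exponential is $1+o(1)$ when $|\sum_j\sigma_j|\le n^{2/3}$. By Hoeffding's inequality for the block sums, this fails with prior probability at most $2\exp(-n^{1/3}/(2K))$. Moreover, (5) is always at most $n^{O(1)}$.

The first product in (5) has prior mean one, as is seen by averaging out leaf blocks one at a time. So the law of $\sigma$ given $\mathcal E$ is within $o(1)$ in total variation of the law $\tilde{\mathbb P}$ obtained by multiplying the prior by this product. Under $\tilde{\mathbb P}$, the pair $(\sigma,\tau)$ is a zero-field Ising model on a forest. The forest consists of the edges of $\mathcal E$, with correlation $\theta$, and a star for each block, with center $\tau_B$ and correlations $\sqrt{w_B}$.

The edges not meeting $W$ depend only on $\sigma_{W^c}$. Revealing these spins therefore bounds (4) by
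$$\mathbb E\big|\mathbb E[\sigma_u\mid u,\mathcal E,\sigma_{W^c}]\big|+o(1).$$
For fixed $u$ and $\mathcal E$, the expectation here equals $\max_{|f|\le1}\mathbb E[\sigma_uf(\sigma_{W^c})]$, so it changes by $o(1)$ when we pass to $\tilde{\mathbb P}$. Under $\tilde{\mathbb P}$, the Markov property lets us replace $\sigma_{W^c}$ by $\sigma_\partial$.

*The tree estimate.* We have (see [16])
$$\tilde{\mathbb E}\big[\tilde{\mathbb E}[\sigma_u\mid\sigma_\partial]^2\big]\le\sum_{z\in\partial}\big(\tilde{\mathbb E}\,\sigma_u\sigma_z\big)^2.\tag{6}$$
For completeness, this follows by induction from the leaves. Crossing an edge multiplies a conditional mean by the correlation of that edge. Merging two branches with conditional means $y_1,y_2$ gives the second moment
$$\mathbb E\frac{(y_1+y_2)^2}{1+y_1y_2}=\mathbb E\frac{y_1^2+y_2^2-2y_1^2y_2^2}{1-y_1^2y_2^2}\le\mathbb Ey_1^2+\mathbb Ey_2^2.$$
In this display $y_1,y_2$ are drawn independently from their marginal laws, which are symmetric.

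Each $z\in\partial$ is the end of a path $\omega$ of length $r$ in $G$ that starts at some $j_0$ in the block of $u$. For this path, $\tilde{\mathbb E}\,\sigma_u\sigma_z=\Gamma_{uj_0}\theta^r\Gamma(\omega)$. A given path is present in $G$ with probability exactly $(d/n)^r$, again by averaging out leaf blocks. Averaging over $u$ and the good values of $\mathcal E$, the right side of (6) is therefore at most
$$(d\theta^2/n)^r\,\|\Gamma\|_F^{2r}\le(1-\eta)^r.$$
So (4) is at most $(1-\eta)^{r/2}+o(1)$, and $r$ was arbitrary. ∎

Independent signs do not give normalized label distributions. The next lemma corrects this without changing $\pi$.

**Lemma 5.** *Fix $K,\eta>0$ and $\beta_0<1$. Let $\pi$ be a random probability vector on $[m]$ and let $\beta\in[0,\beta_0]^m$ be random. Assume that $n\pi_\ell\le K$ whenever $\beta_\ell>0$, and that $\sum_\ell\pi_\ell\beta_\ell\ge\delta+\eta$ w.h.p.*

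*Define a law $\mathbb Q$ as follows. Draw independent uniform signs $\tau_\ell$, independent labels with law $\pi$, and independent spins with means $\tau_{L_i}\beta_{L_i}$. Then draw $G$ from (1).*

*If $\sup_T\mathbb E_{\mathbb Q}\operatorname{ov}(T)\to0$, then $\mathcal C(m,\delta)$ is unsolvable. If also $\pi$ is deterministic, then $\mathcal C(\pi,\delta)$ is unsolvable.*

*Proof.* Let $\zeta=\sum_\ell\pi_\ell\tau_\ell\beta_\ell$. Then $\mathbb E\zeta^2\le K/n$. For large $n$, with probability at least $1/2$ we have both $\zeta^2\le4K/n$ and $\sum_\ell\pi_\ell\beta_\ell\ge\delta+\eta$. Given $T$, fix a realization of $(\pi,\beta,\tau)$ with these two properties and with
$$\mathbb E_{\mathbb Q}[\operatorname{ov}(T)\mid\pi,\beta,\tau]\le2\,\mathbb E_{\mathbb Q}\operatorname{ov}(T).$$
Set
$$\mu(\ell)=\pi_\ell(1+\tau_\ell\beta_\ell-\zeta),\qquad\nu(\ell)=\pi_\ell(1-\tau_\ell\beta_\ell+\zeta).$$
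For large $n$ these are probability distributions with label frequencies $\pi$ and distance at least $\delta+\eta-|\zeta|\ge\delta$.

The model with parameters $(\mu,\nu)$ differs from $\mathbb Q(\,\cdot\mid\pi,\beta,\tau)$ only in that the conditional mean of each spin is shifted by $-\zeta$. The likelihood ratio therefore has second moment at most $(1+\zeta^2/(1-\beta_0^2))^n=O(1)$. By Cauchy–Schwarz, $\mathbb E_{\mu,\nu}\operatorname{ov}(T)=O\big(\sqrt{\mathbb E_{\mathbb Q}\operatorname{ov}(T)}\big)$. ∎

We next analyze Algorithm 1 for fixed spins.

**Lemma 6.** *Fix $K,\eta>0$. Let $\sigma\in\{\pm1\}^n$ and a weighted partition with blocks of size at most $K$ be deterministic, and draw $G$ from (1). Put $\Phi=\sigma^{\top}\Gamma\sigma/n$ and $\Psi=\|\Gamma\|_F^2/n$, and suppose that*
$$\lambda\Phi^2\ge(1+\eta)\Psi.$$
*For suitable $r=O(\log n)$ and $c>0$, Algorithm 1 runs in polynomial time and has $\mathbb E\operatorname{ov}(T)\ge c'>0$ for large $n$. All constants depend only on $d,\theta,K,\eta$.*

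*Proof.* We have $1\le\Psi\le K$. Since $\Phi\ge0$ and $\lambda<1$, also $1\le\Phi\le K$. Let $g=n^{-1}\sum_{i,j}\Gamma_{ij}^2\sigma_i$. If $|g|>\eta/2$, step 1 gives expected overlap at least $\eta/(2K)$. So assume $|g|\le\eta/2$. Then
$$\frac{\Psi+|g|}{\lambda\Phi^2}\le q:=\frac{1+\eta/2}{1+\eta}<1.$$
Let $r$ be the smallest even integer with $q^r\le1/n$, and let $M=(d\theta/n)^r(n\Phi)^{r-1}>0$. Fix $u,v$ in different blocks.

*First moment.* Let $\phi_B=\sum_{i,j\in B}\Gamma_{ij}\sigma_i\sigma_j$. Then $0\le\phi_B\le K^2$ and $\sum_B\phi_B=n\Phi$. Summing over sequences of distinct blocks that avoid $u$ and $v$ gives
$$\mathbb EP_{uv}=\sigma_u\sigma_v\Big(\frac{d\theta}n\Big)^r\sum_{B_1,\dots,B_{r-1}}\prod_k\phi_{B_k}=\big(1+O(r^2/n)\big)M\sigma_u\sigma_v.\tag{7}$$

*Second moment.* Write $A_{ij}-d/n=Z_{ij}+d\theta\sigma_i\sigma_j/n$. The variables $Z_e$ are independent and centered, with variance at most $V_{ij}=\frac dn(1+\theta\sigma_i\sigma_j)$. Expanding $P_{uv}=\sum_Fc_F\prod_{e\in F}Z_e$ over sets $F$ of pairs gives
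$$\mathbb EP_{uv}^2\le\sum_Fc_F^2\prod_{e\in F}V_e.\tag{8}$$

For a path $\rho$ of length $k$, let
$$N(\rho)=(d\theta\Phi)^{-2k}\,\Gamma(\rho)^2\prod_{e\in\rho}V_e.$$
Let $H_{ij}=\Gamma_{ij}^2$ and $\Theta=\operatorname{diag}(1,\theta)$, and let $U$ be the matrix with columns $\mathbf 1$ and $\sigma$. Then $V=\frac dnU\Theta U^\top$. The matrix $J=U^\top HU/n$ has off-diagonal entries $g$ and diagonal entries at most $\Psi$ in absolute value. Hence $\|J\|\le\Psi+|g|$. Moreover,
$$V(HV)^{k-1}=\frac{d^k}{n}U\Theta(J\Theta)^{k-1}U^\top.$$
The entries of $V$ and $H$ are nonnegative, so dropping the requirement of distinct blocks can only increase a sum over paths. The rows of $U$ have norm $\sqrt2$. Thus, for all $i,j$,
$$\sum_{\rho:\,i\to j\text{ of length }k}N(\rho)\le\frac{2q^k}{n}.\tag{9}$$

Only subsets $F$ of paths from $u$ to $v$ contribute to (8). If $F$ is a whole path $\omega$, then $c_F=\Gamma(\omega)$. By (9), these terms contribute at most $M^2(n\Phi)^2\cdot2q^r/n\le2K^2M^2$.

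Any other $F$ splits into *runs*, its connected components after contraction. At most one run starts at $u$, and at most one other run ends at $v$. Let $f$ be the number of remaining runs. A path containing $F$ is specified by three choices:

- the position and direction of these $f$ runs, in at most $(2r)^f$ ways;
- at each end of a run other than $u$ and $v$, the vertex of that block at which the path continues, in at most $K^{2f+2}$ ways;
- a block and two of its vertices at each of the $r-1-|F|-f$ interior positions that $F$ does not meet.

In the third choice, summing over the two vertices of a block $B$ gives the factor $\phi_B\ge0$. Dropping the restrictions on these blocks, we obtain
$$\begin{aligned}|c_F|&\le(2r)^fK^{2f+2}\Big(\frac{d|\theta|}n\Big)^{r-|F|}(n\Phi)^{r-1-|F|-f}\prod_{\rho}\Gamma(\rho)\\&\le MK^2\Big(\frac{2rK^2}{n}\Big)^f(d|\theta|\Phi)^{-|F|}\prod_\rho\Gamma(\rho),\end{aligned}\tag{10}$$
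where the products are over the runs. Let $C_0=2q/(1-q)$. By (9), the sum of $N(\rho)$ is at most $C_0$ over runs with one given end, and at most $nC_0$ over all runs. These sets $F$ therefore contribute at most
$$M^2K^4(1+C_0)^2\sum_{f\ge0}\Big(\frac{4r^2K^4C_0}{n}\Big)^f=O(M^2).$$
Hence $\mathbb EP_{uv}^2=O(M^2)$.

*Computation.* Color the blocks independently and uniformly with $r-1$ colors. Restrict (2) to paths whose interior blocks have distinct colors, and multiply by $(r-1)^{r-1}/(r-1)!\le\mathrm e^r$. Given $G$, this is an unbiased estimate of $P_{uv}$. It can be computed in time $2^rn^{O(1)}$ by dynamic programming over the current vertex and the set of colors used.

The coloring only restricts the sequences of blocks, so (10) holds for this estimate with an extra factor $\mathrm e^r$. The same is true of the bound for whole paths. The estimate therefore has second moment $O(\mathrm e^{2r}M^2)$. Let $\hat P_{uv}$ be its average over $\lceil\mathrm e^{2r}\rceil=n^{O(1)}$ independent colorings. Then $\hat P_{uv}$ satisfies (7), and $\mathbb E\hat P_{uv}^2\le CM^2$ for a constant $C\ge1$. When $u$ and $v$ share a block, $\hat P_{uv}=0$.

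*Rounding.* Let
$$R=\frac1{nM}\sum_v\hat P_{uv}\sigma_u\sigma_v,\qquad R'=\frac1{nM^2}\sum_v\hat P_{uv}^2.$$
Then $\mathbb ER\to1$ and $\mathbb ER^2\le\mathbb ER'\le C$. By the Paley–Zygmund inequality, $\mathbb P(R\ge1/2)\ge1/(5C)$ for large $n$. By Markov's inequality, $\mathbb P(R'>10C^2)\le1/(10C)$.

So with probability at least $1/(10C)$, the rescaled vector satisfies $|\langle Y,\sigma\rangle|\ge cn$, where $c=1/(7C)$. The entries removed in step 3 have total absolute value at most $cn/2$. On this event the expected overlap is at least $c^2/4$. ∎

It remains to choose the partition. A *rule* computes a weighted partition in polynomial time from $L$, and from $\pi$ if it is known. Its blocks must be contained in label classes and have size bounded by a constant. The *gain* of a rule at $(\mu,\nu)$ is
$$\frac1n\,\mathbb E\sum_B|B|(|B|-1)\big(2w_B\beta_B^2-w_B^2\big),$$
where $\beta_B=\beta_\ell$ for the label $\ell$ of $B$. In the rules below, every vertex that is not placed in a block is a singleton.

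**Lemma 7.**

1. *Fix $\eta>0$ and a finite list of rules. Suppose that for large $n$, at every pair in $\mathcal C$, some rule on the list has gain at least $\kappa_c+\eta$. Then $\mathcal C$ is efficiently solvable.*
2. *For every $\varepsilon\in(0,1)$ there are a constant $K$ and a rule, not using $\pi$, whose gain is at least $\kappa_c+1$ whenever $\sum_{\ell:k_\ell>K}\pi_\ell\beta_\ell\ge\varepsilon$.*

*Proof.* For part 1, pick a rule from the list at random, and suppose that it has gain at least $\kappa_c+\eta$. Let $K$ bound the block sizes. The variable
$$\kappa=\frac1n\sum_{i\ne j}\big(2\Gamma_{ij}\sigma_i\sigma_j-\Gamma_{ij}^2\big)$$
is at most $K$, and its mean is the gain. So $\kappa\ge\kappa_c+\eta/2$ with probability at least $\eta/(2K)$. In that case
$$\lambda\Phi^2/\Psi\ge\lambda(2\Phi-\Psi)=\lambda(1+\kappa)\ge1+\lambda\eta/2.$$
Now apply Lemma 6 conditionally on $(\sigma,L)$.

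For part 2, cut each class into as many blocks of size $K_1$ as possible, all with weight $w=\varepsilon^2/2$. Let $K=2K_1$. If $k_\ell>K$, the expected number of vertices with label $\ell$ in these blocks is at least $k_\ell-K_1\ge k_\ell/2$. By Cauchy–Schwarz, $\sum_{k_\ell>K}\pi_\ell\beta_\ell^2\ge\varepsilon^2$. The gain is thus at least $(K_1-1)(w\varepsilon^2-w^2)=(K_1-1)\varepsilon^4/4$. Take $K_1$ large. ∎

We will use three facts about any set $\mathcal L$ of labels with $k_\ell\le K$.

- **(F1)** W.h.p. $s_\ell\le\log n$ for all $\ell\in\mathcal L$. Indeed, $\sum_{\mathcal L}\mathbb P(s_\ell\ge j)\le nK^{j-1}/j!$.
- **(F2)** If $0\le\varphi_\ell(s)\le s^2$, then $\sum_{\mathcal L}\varphi_\ell(s_\ell)$ has mean at most $(K+1)n$ and variance $O(n)$. The variance bound is the Efron–Stein inequality. Deleting vertex $i$ changes the sum by at most $s_{L_i}^2\mathbf 1\{L_i\in\mathcal L\}$, which has bounded second moment.
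- **(F3)** For an integer $K'\ge2$, we have $\sum_{\mathcal L}\mathbb E[s_\ell(s_\ell-1);\,s_\ell>K']\le nK^2/(K'-1)$. This follows from $\mathbb E[s_\ell(s_\ell-1)(s_\ell-2)]\le k_\ell^3$.

*Proof of Theorem 1.* For part 1, let $\beta^*$ attain (3). The constraint reads $\sum_\ell\pi_\ell k_\ell\beta_\ell^{*4}\le\kappa_c$, so
$$\sum_{k_\ell>K}\pi_\ell\beta^*_\ell\le\Big(\sum_{k_\ell>K}\pi_\ell\beta_\ell^{*4}\Big)^{1/4}\le(\kappa_c/K)^{1/4}.$$
Put $\beta_\ell=\beta_0\beta_\ell^*\mathbf 1\{k_\ell\le K\}$. For $K$ large and $\beta_0<1$ close to one, $\liminf\sum_\ell\pi_\ell\beta_\ell>\delta$.

Consider the law $\mathbb Q$ of Lemma 5 and condition on $L$. The spins are then distributed as in Lemma 4. The blocks are the classes with $k_\ell\le K$, with weights $\beta_\ell^2$, and singletons for the other vertices. By (F1) and (F2), the conditions on block sizes hold w.h.p., and so does
$$\frac{\|\Gamma\|_F^2}n=1+\frac1n\sum_\ell s_\ell(s_\ell-1)\beta_\ell^4\le1+\beta_0^4\kappa_c+o(1).$$
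Since $\lambda(1+\beta_0^4\kappa_c)<1$, Lemmas 4 and 5 prove part 1.

For part 2, choose $\varepsilon\in(0,\delta/2)$ with $\delta^*(\pi)\le\delta-2\varepsilon$ for large $n$. Take $K$ from Lemma 7(2) and let $\mathcal L=\{\ell:k_\ell\le K\}$. It suffices to find a rule for the pairs with
$$\sum_{\mathcal L}\pi_\ell\beta_\ell\ge\delta-\varepsilon.\tag{11}$$
If such pairs exist, then $\pi(\mathcal L)\ge\delta-\varepsilon$. So there is $a>0$ such that $\bar\beta_\ell=\min\{1,(a/k_\ell)^{1/3}\}$ satisfies $\sum_{\mathcal L}\pi_\ell\bar\beta_\ell=\delta-\varepsilon$. Set $\bar\beta_\ell=0$ outside $\mathcal L$, and let $\bar\kappa=\sum_{\mathcal L}\pi_\ell k_\ell\bar\beta_\ell^4$.

The vector $\bar\beta$ cannot be feasible in (3), so $\bar\kappa>\kappa_c$. The vector $(\kappa_c/\bar\kappa)^{1/4}\bar\beta$ is feasible. Therefore
$$\bar\kappa\ge\kappa_c\Big(\frac{\delta-\varepsilon}{\delta-2\varepsilon}\Big)^4\ge(1+\varepsilon)\kappa_c.$$

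Our rule makes each class with $\ell\in\mathcal L$ and $s_\ell\le K'$ a block of weight $\bar\beta_\ell^2$. Without the restriction on $s_\ell$, its gain would be $1-1/n$ times
$$\begin{aligned}\sum_{\mathcal L}\pi_\ell k_\ell\big(2\bar\beta_\ell^2\beta_\ell^2-\bar\beta_\ell^4\big)&\ge\bar\kappa+4\sum_{\mathcal L}\pi_\ell k_\ell\bar\beta_\ell^3(\beta_\ell-\bar\beta_\ell)\\&\ge\bar\kappa+4a\sum_{\mathcal L}\pi_\ell(\beta_\ell-\bar\beta_\ell)\ \ge\ \bar\kappa.\end{aligned}$$
The second inequality holds because, for each $\ell$, either $k_\ell\bar\beta_\ell^3=a$, or else $k_\ell\bar\beta_\ell^3<a$ and $\beta_\ell\le1=\bar\beta_\ell$. The third is (11).

By (F3), the restriction on $s_\ell$ costs at most $K^2/(K'-1)$. For $K'$ and $n$ large, the gain is thus at least $(1+\varepsilon/2)\kappa_c$. Lemma 7(1) completes the proof. ∎

*Proof of Theorem 2.* The lower bound in part 1 is Theorem 1 for uniform $\pi$.

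*Rules based on class sizes.* Make each class of size $2\le s\le K'$ a block of weight $w(s)$. Define
$$N_s=\frac{s(s-1)}n\sum_\ell\mathbb P(s_\ell=s),\qquad R_s=\frac{s(s-1)}n\sum_\ell\beta_\ell^2\,\mathbb P(s_\ell=s).$$
The gain is $\sum_s(2w(s)R_s-w(s)^2N_s)$. Omitting the terms with $N_s=0$, its maximum is
$$\sum_{s=2}^{K'}R_s^2/N_s,\tag{12}$$
attained at $w(s)=R_s/N_s\in[0,1]$. Since $\sum_{s\le K'}N_s\le K'$, a fixed finite grid of weights attains (12) up to any prescribed error, uniformly in $(\mu,\nu)$.

*Upper bound in part 1.* Fix a small $\varepsilon>0$. By Lemma 7(2) we may again assume (11). Let
$$m_s=\frac1n\sum_\ell\mathbb P(s_\ell=s),\qquad D_s=\frac sn\sum_\ell\beta_\ell\,\mathbb P(s_\ell=s).$$
All sums over $s$ below run from $2$ to $K'$. At most $\gamma n$ vertices lie in classes of size one. By (11) and (F3), $\sum_sD_s\ge\delta-\gamma-2\varepsilon$ for $K'$ large.

Jensen's inequality and the bound $s^3\le(s-1)(s+1)^2$ for $s\ge2$ give
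$$\frac{R_s^2}{N_s}\ge s(s-1)m_s\Big(\frac{D_s}{sm_s}\Big)^4\ge\frac{D_s^4}{(s+1)^2m_s^3}.$$
We have $\sum_sm_s\le\gamma$ and $\sum_s(s+1)m_s\le1+\gamma$. Two applications of Hölder's inequality now show that (12) is at least
$$\frac{\big(\sum_sD_s\big)^4}{\big(\sum_sm_s(s+1)^{2/3}\big)^3}\ge\frac{(\delta-\gamma-2\varepsilon)^4}{\gamma(1+\gamma)^2}.$$
This exceeds $\kappa_c$ for small $\varepsilon$, and Lemma 7(1) applies.

*Upper bound in part 2.* Let $m\le\gamma n$ with $\gamma=(1-\varepsilon)\gamma^*$, and fix a small $\eta\in(0,\delta)$.

Suppose first that $\sum_{k_\ell\ge\eta}\pi_\ell\beta_\ell\ge\eta$. Cut each class into as many pairs as possible, with weight $w=\eta^3/3$. If $k_\ell\ge\eta$ and $n$ is large, the expected number of paired vertices with label $\ell$ is at least
$$\tfrac23k_\ell\big(1-(1-\pi_\ell)^{n-1}\big)\ge\eta k_\ell/3.$$
The gain is at least $2w\eta^3/3-w^2=\eta^6/9$, which exceeds $\kappa_c$ when $\lambda$ is close to one.

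Otherwise $\sum_{k_\ell<\eta}\pi_\ell\beta_\ell\ge\delta-\eta$. By Cauchy–Schwarz over these labels,
$$R_2=(n-1)\sum_\ell\pi_\ell^2\beta_\ell^2(1-\pi_\ell)^{n-2}\ge\frac{(1-\eta)(\delta-\eta)^2}{\gamma}-o(1).$$
The labels with $k_\ell\ge\eta$ have total frequency at most $1-\delta+\eta$. Also $\max_{x\in[0,1]}(n-1)x(1-x)^{n-2}\to1/\mathrm e$. Hence $N_2\le(1-\delta)/\mathrm e+2\eta$ for large $n$. Choosing $\eta$ small in terms of $\delta$ and $\varepsilon$ gives
$$\frac{R_2^2}{N_2}\ge(1-\varepsilon)\frac{\mathrm e\,\delta^4}{(1-\delta)\gamma^2}=\frac{1-\lambda}{1-\varepsilon}.$$
This exceeds $\kappa_c$ when $\lambda>1-\varepsilon$, and Lemma 7(1) applies.

*Lower bound in part 2.* The families increase with $m$, so we may assume that $\gamma_n=m/n$ tends to $\gamma=(1+\varepsilon)\gamma^*$. Here $\gamma>1$ when $\lambda$ is close to one. Fix $\delta_1\in(\delta,1)$ and $\beta_0\in(\delta/\delta_1,1)$.

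Independently, make each label a *mask* with probability $(1-\delta_1)/\gamma_n$, and *informative* otherwise. A mask has $\beta_\ell=0$ and intensity $z_\ell=1$. An informative label has $\beta_\ell=\beta_0$ and intensity
$$z_\ell=z:=\frac{\delta_1}{\gamma_n-1+\delta_1}<1.$$
Let $S=\sum_\ell z_\ell$ and $\pi_\ell=z_\ell/S$. Then $\mathbb ES=n$ and $\operatorname{Var}S=O(n)$. Also $S\ge mz\ge\delta_1n$, so $n\pi_\ell\le1/\delta_1$.

Now reweight the law of the types by $(S/n)^n\mathrm e^{n-S}$. This factor is at most one, and it is bounded below when $|S-n|=O(\sqrt n)$. So the new law has bounded density with respect to the old one. In particular, it is still true w.h.p. that the number of masks is $(1-\delta_1)n+o(n)$. It follows that w.h.p. $S=n+o(n)$ and $\sum_\ell\pi_\ell\beta_\ell=\beta_0\delta_1+o(1)$, where $\beta_0\delta_1>\delta$. We use this law in Lemma 5.

After reweighting, the joint probability of the types and $L$ is proportional to
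$$\prod_\ell\mathbb P(\text{type of }\ell)\,z_\ell^{s_\ell}\mathrm e^{-z_\ell}.$$
Given $L$, the types are therefore independent. A class of size $s$ is informative with probability
$$\alpha_s=\frac{\delta_1z^{s-1}\mathrm e^{-z}}{\delta_1z^{s-1}\mathrm e^{-z}+(1-\delta_1)\mathrm e^{-1}}.$$

Reveal to the estimator the types of all classes of size at least four. These classes become blocks as in Lemma 4, with weight $\beta_0^2$ or $0$. In a class of size $s\le3$, all odd moments of the spins vanish and all pair correlations equal $\alpha_s\beta_0^2$. These moments determine the law of at most three signs. So this class is also a block as in Lemma 4, with weight $\alpha_s\beta_0^2$. Different classes are independent.

By (F1) and (F2), the conditions on block sizes hold w.h.p. By (F2) and the Poisson limit for the class sizes, for $s=2,3$ we have w.h.p.
$$\frac{s(s-1)}n\,\#\{\ell:s_\ell=s\}=\delta_1z^{s-1}\mathrm e^{-z}+(1-\delta_1)\mathrm e^{-1}+o(1).$$
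In the same way, the sum of $s_\ell(s_\ell-1)/n$ over the informative classes of size at least four is w.h.p. $\delta_1z\,\mathbb P(\mathrm{Poisson}(z)\ge2)+o(1)\le z^3+o(1)$. Therefore, w.h.p.,
$$\frac{\|\Gamma\|_F^2}{n}-1\le\frac{\mathrm e\,\delta_1^2(z^2+z^4)}{1-\delta_1}+z^3+o(1)=\big(1+O(1/\gamma)\big)\frac{\mathrm e\,\delta_1^4}{(1-\delta_1)\gamma^2}+o(1).$$
Take $\delta_1$ close to $\delta$, and then $\lambda$ close to one, so that $\gamma$ is large. The limit of the right side is then less than $1-\lambda<\kappa_c$. Lemmas 4 and 5 complete the proof. ∎

## IV. Learning the parameters when $m=o(n)$

We now allow any $p$ and $\lambda$. The idea is to learn the parameters on $o(n)$ vertices and to run BP on the others.

As in [19], we work with the norm $\|H\|_{\infty\to1}=\max f'^{\top}Hf$, where the maximum is over sign vectors $f',f$. Alon and Naor [20] give a polynomial-time algorithm that, for any real matrix $H$, finds sign vectors with $f'^\top Hf\ge c_0\|H\|_{\infty\to1}$. Here $c_0>0$ is an absolute constant.

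*Proof of Theorem 3.* All error bounds below hold w.h.p., uniformly over $\mathcal C(m,\delta)$. Let
$$h_\ell=\mathbb E[X_1\mathbf 1\{L_1=\ell\}]=\sqrt{p(1-p)}\,\big(\mu(\ell)-\nu(\ell)\big).$$
Then $\sum_\ell h_\ell=0$ and $2\delta\sqrt{p(1-p)}\le\|h\|_1\le1$. Furthermore,
$$\mu=\pi+x_+h,\qquad\nu=\pi+x_-h.\tag{13}$$
Fix disjoint vertex sets $S_1,S_2,S_3$ of size $N=\lceil n^{9/10}m^{1/10}\rceil$. Note that $N=o(n)$ and $m=o(N^2/n)$.

*Finding an informative function of the labels.* Let $C_{\ell\ell'}$ be $n/N^2$ times the number of edges between vertices of $S_1$ with label $\ell$ and vertices of $S_2$ with label $\ell'$. Given spins and labels, $C$ has mean $d(\pi^{(1)}\pi^{(2)\top}+\theta h^{(1)}h^{(2)\top})$, where $\pi^{(k)},h^{(k)}$ are the empirical versions of $\pi,h$ on $S_k$. Their expected $\ell_1$ errors are at most $\sqrt{m/N}=o(1)$.

Fix sign vectors $f',f$ and $\eta\in(0,1)$. By Bernstein's inequality, $f'^\top Cf$ deviates from its conditional mean by more than $\eta$ with probability at most $2\exp(-\Omega(\eta^2N^2/n))$. A union bound over the $4^m$ choices of $f',f$ gives
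$$\|C-d(\pi\pi^\top+\theta hh^\top)\|_{\infty\to1}=o(1).$$
Hence $\hat d=\mathbf 1^\top C\mathbf 1=d+o(1)$, and $\hat\pi=C\mathbf 1/\hat d$ satisfies $\|\hat\pi-\pi\|_1=o(1)$. The matrix $H=C/\hat d-\hat\pi\hat\pi^\top$ is then within $o(1)$ of $\theta hh^\top$ in the same norm as above.

Apply the algorithm of [20] to $H$ to obtain $f$, and let $\alpha=\langle h,f\rangle$. Then $|\alpha|\ge c_0\|h\|_1-o(1)$ is bounded away from zero, and
$$\|Hf-\theta\alpha h\|_1=o(1),\qquad f^\top Hf=\theta\alpha^2+o(1).\tag{14}$$
Condition on $C$. Exchanging the names of the communities changes the signs of $X$, $h$ and $\alpha$, and does not change the overlap. So we may assume $\theta\alpha>0$.

*Counting stars.* Let $f_0=f-\langle\hat\pi,f\rangle\mathbf 1$. For $k=2,3$, define
$$W_k=\frac{n^k}{\hat d^{\,k}N^{k+1}}\sum_{i,j_1,\dots,j_k}\ \prod_{a=1}^kA_{ij_a}f_0(L_{j_a}),$$
where the sum is over distinct vertices of $S_3$. Given $X_i$, a summand has mean $(d/n)^k(\langle\pi,f_0\rangle+\theta\alpha X_i)^k$, and $\langle\pi,f_0\rangle=o(1)$.

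Vertex-disjoint stars are independent. Two intersecting stars form a connected graph, so such pairs contribute $O(N)$ to the variance of the sum. Thus $\operatorname{Var}W_k=O(n^6/N^7)=o(1)$, and $W_k=(\theta\alpha)^k\,\mathbb EX_1^k+o(1)$. Since $\mathbb EX_1^2=1$, combining this with (14) gives
$$\frac{W_2}{f^\top Hf}\to\theta,\qquad\frac{W_3}{W_2^{3/2}}\to\mathbb EX_1^3=\frac{1-2p}{\sqrt{p(1-p)}},\qquad\Big\|\frac{Hf}{\sqrt{W_2}}-h\Big\|_1\to0.$$
The map $p\mapsto\mathbb EX_1^3$ is a homeomorphism from $(0,1)$ to $\mathbb R$, so we also obtain a consistent estimate of $p$. Insert these estimates in (13), take positive parts and normalize. This gives $\hat\mu,\hat\nu$ with total variation errors $o(1)$.

*Running belief propagation.* The labeled graph on the other $n-3N$ vertices is independent of the estimates. The depth-$t$ neighborhood of a vertex in it, with its spins, can be coupled w.h.p. with the Galton–Watson tree [1, Lemma 5]. This coupling is uniform in $(\mu,\nu)$, because the labels can be attached afterwards.

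The tree has bounded expected size up to depth $t$. Coupling it vertex by vertex shows that, for each root spin, its laws under the true and the estimated parameters differ by $o(1)$ in total variation. Classify each vertex by the likelihood ratio test for the estimated laws, computed by BP. This test has success probability at least $\Delta_t-o(1)$ under the estimated laws, and hence also under the true ones. The remaining $3N=o(n)$ vertices are classified arbitrarily. Jensen's inequality, applied conditionally on the estimates, gives $\mathbb E\operatorname{ov}(T)\ge\Delta_t-o(1)$. ∎

## V. Conclusion

Local belief propagation loses nothing from not knowing the label distributions as long as there are $o(n)$ labels. With a linear number of labels, a detection threshold reappears below the Kesten–Stigum bound. For equal communities and known label frequencies, it is given exactly by (3).

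Several questions remain open. For unknown frequencies, our bounds match only as $\lambda\to0$ and as $\lambda\to1$. For unequal communities we have not located the threshold, and it may differ for efficient and unrestricted algorithms. Finally, Algorithm 1 guarantees only a positive expected overlap, and the exponent in its running time grows near the threshold. It would be useful to have a near-linear algorithm that attains the best possible overlap.
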